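# A Sectored Real Lemma for Incrementally Stable Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a state-space characterization of the Hilbert-transform phase of globally Lipschitz nonlinear systems whose state equation is incrementally $\mathcal L_2$-stable. The test is a Hamilton–Jacobi inequality on the state, augmented by finitely many first-order lags. Besides a storage function, it involves two convex functions whose Hessians obey a lower bound, called reactive potentials. The test is sufficient for a phase bound, and necessary up to an arbitrarily small margin. The number of lags is polynomial in the inverse margin and, for given Lipschitz and stability constants, independent of the system and its dimension. For linearly bounded, input strictly passive static nonlinearities, the potentials give an exact formula for the phase, which in the scalar case is a Monge–Ampère problem. Nonquadratic potentials are essential: for a scalar nonlinearity in a positive sector, comparison with a rational multiplier never improves the known sector estimate, although the true phase can be arbitrarily small.

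**Index Terms.** Nonlinear system phase, sectored real lemma, dissipativity, Hilbert transform, Monge–Ampère inequality.

## I. Introduction

Gain and passivity can both be read from a state-space model. For linear time-invariant (LTI) systems, this is the content of the bounded real and positive real lemmas. For nonlinear systems, it is the content of dissipativity theory [2]–[4], which replaces a condition on all input signals by a pointwise inequality for a storage function. The phase of a multivariable LTI system also has such a test, the sectored real lemma [5], which rests on the generalized Kalman–Yakubovich–Popov (KYP) lemma [6].

Chen, Zhao, Chen, Khong and Qiu [1] defined the phase of a nonlinear system through the Hilbert transform and proved a small phase theorem for it. They estimated this phase from sector bounds and passivity indices, and named a state-space theory as the first of their open directions. Later work has developed an unsigned angle [7], scaled graphs signed by the Hilbert transform [8], and sufficient tests for frequency-dependent gains [9]. The efficient computation of the signed graphs is left open in [8]. To our knowledge, no necessary and sufficient state-space test for the nonlinear phase has been given.

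The obstacle is the symbol of the Hilbert transform, which jumps at zero frequency and at infinity. No rational multiplier approximates it uniformly. An LTI system keeps positive and negative frequencies apart, so the jumps do no harm. A nonlinear system couples them, and we show that the resulting loss for rational multipliers can be almost the whole right angle.

We treat each jump with a nonquadratic function. A *reactive potential* is a convex function $F$ with $D^2F+jJ\ge0$, where the skew-symmetric matrix $J$ describes the reactive energy. The results are as follows.

1. Reactive potentials determine exactly the phase of every linearly bounded, input strictly passive static nonlinearity. Neither continuity nor monotonicity is needed (Theorem 1).
2. For globally Lipschitz systems with an incrementally $\mathcal L_2$-stable state equation, a strict phase bound holds if and only if a strict Hamilton–Jacobi inequality has a solution. The unknowns are a $C^1$ storage function and two reactive potentials, and the problem is convex in them. Nonstrict bounds are obtained as limits, at a dimension-free rate (Theorem 2 and Corollary 1).
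3. For the same systems, every strict phase bound implies a bound for an explicit rational multiplier (Corollary 2). This gives a way around the factorization question raised in [1].

The second result is the main one. The first is a real, convex counterpart of the duality between conjugate-function inequalities and subharmonic minorants [10]–[12]. Section V discusses this debt.

Section II fixes the setting and explains the limitation of rational multipliers. Section III introduces the potentials and treats static systems. Section IV states the sectored real lemma, Section V relates it to existing notions, and Section VI concludes. The proofs are collected in the Appendix.

## II. Preliminaries and Motivations

### A. Signals, the Hilbert Transform and the Phase

Let $\mathcal L_2$ be the space of real vector-valued square-integrable signals on $\mathbb R$, with norm $\|\cdot\|$. Its subspace $\mathcal L_2[0,\infty)$ consists of the signals vanishing for $t<0$. Integrals without limits are over $\mathbb R$. The Hilbert transform is given by $\widehat{\boldsymbol Hv}(\omega)=-j\operatorname{sgn}(\omega)\hat v(\omega)$.

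Let $\boldsymbol P:u\mapsto y$ be causal and stable. Its phase $\Phi(\boldsymbol P)$ is the angular range of the numbers
$$\langle u,y\rangle+j\langle u,\boldsymbol Hy\rangle,\qquad u\in\mathcal L_2[0,\infty),$$
provided that they lie in a closed half-plane [1]. The two terms are the real energy and the reactive energy. Define the *phase index*
$$\nu_\alpha(\boldsymbol P):=\inf_{u\ne0}\frac{\cos\alpha\,\langle u,y\rangle-\sin\alpha\,\langle u,\boldsymbol Hy\rangle}{\|u\|^2}.$$
Then $\Phi(\boldsymbol P)\subseteq[-\pi/2-\alpha,\pi/2-\alpha]$ modulo $2\pi$ if and only if $\nu_\alpha(\boldsymbol P)\ge0$. We call the bound *strict* if $\nu_\alpha(\boldsymbol P)>0$.

For a real skew-symmetric $m\times m$ matrix $J$ with $\|J\|\le1$ and a bounded real function $\chi$, put
$$Q(v):=\tfrac12\langle v,J\boldsymbol Hv\rangle,\qquad Q_\chi(v):=\frac1{2\pi}\int_0^\infty\chi(\omega)\,\hat v^*(-jJ)\hat v\,d\omega .$$
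Thus $Q=Q_1$ and $|Q_\chi(v)|\le\frac12\sup|\chi|\,\|v\|^2$. For $v=(u,y)$ and
$$J=\Omega:=\begin{bmatrix}0&I\\-I&0\end{bmatrix},$$
we have $Q(v)=\langle u,\boldsymbol Hy\rangle$.

A *symbol* is a bounded Hermitian matrix function with $\Theta(-\omega)=\overline{\Theta(\omega)}$. It defines the form $\Theta[v]:=\frac1{2\pi}\int\hat v^*\Theta\hat v\,d\omega$. A function $s$ is *quadratically Lipschitz* with constant $L$ if $s(0)=0$ and
$$|s(v)-s(v')|\le L(|v|+|v'|)\,|v-v'|.$$

### B. State-Space Systems

We consider
$$\dot x=f(x,u),\qquad y=h(x,u),\qquad x(0)=0,\tag{1}$$
with $x\in\mathbb R^{n_x}$ and $u,y\in\mathbb R^n$.

**Assumption 1.** The maps $f$ and $h$ vanish at the origin and are globally Lipschitz with constant $L$. There is a constant $\gamma$ such that, for all $u,d\in\mathcal L_2[0,\infty)$, the solution of $\dot{\tilde x}=f(\tilde x,u)+d$, $\tilde x(0)=0$, satisfies $\|\tilde x-x\|\le\gamma\|d\|$.

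The second condition holds, for example, if
$$(x-x')^TS\big(f(x,u)-f(x',u)\big)\le-|x-x'|^2$$
for some matrix $S>0$. It therefore includes all stable LTI systems. Applying it with zero input and $d=f(x,u)-f(x,0)$ gives $\|x\|\le\gamma L\|u\|$, so (1) defines a causal stable system.

### C. The Limitation of Rational Multipliers

Let $\boldsymbol P_h$ be the static system $y(t)=h(u(t))$. If $h$ is scalar and lies in the sector from $a$ to $b$, with $0<a<b$, then its phase lies within $\pm\arcsin\frac{b-a}{b+a}$ [1, Proposition 1].

The usual way to improve such an estimate is to establish an integral quadratic constraint (IQC) with a rational multiplier and compare the two forms frequency by frequency [13]. Here that approach cannot succeed.

**Proposition 1.** *Let $h$ be scalar, with $a=\inf_{u\ne0}h(u)/u>0$ and $b=\sup_{u\ne0}h(u)/u<\infty$. Let $\Theta$ be a symbol that is continuous at zero, and let $\theta\in[0,\pi/2)$. Suppose that $\Theta[(u,h(u))]\ge0$ for all $u\in\mathcal L_2[0,\infty)$, and that*
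$$\tan\theta\,\langle u,y\rangle-\langle u,\boldsymbol Hy\rangle\ge\Theta[(u,y)]\qquad\text{for all }u,y\in\mathcal L_2 .$$
*Then $\theta\ge\arcsin\frac{b-a}{b+a}$.*

Proposition 3 below shows that, for the same $a$ and $b$, the true phase can be arbitrarily small.

## III. Reactive Potentials and Static Nonlinearities

### A. Reactive Potentials

**Definition 1.** A *$J$-potential* is a convex function $F:\mathbb R^m\to\mathbb R$ such that $0\le F(v)\le c|v|^2$ for some $c$, and
$$D^2F+jJ\ge0\tag{2}$$
in the sense of distributions.

Equivalently, (2) holds pointwise for every mollification of $F$. The $J$-potentials form a convex set, and complex conjugation shows that they are also the $(-J)$-potentials. For a smooth convex function of two variables and $J=\Omega$, condition (2) is the Monge–Ampère inequality
$$\det D^2F\ge1 .$$

**Proposition 2.** *If $F$ is a $J$-potential, then $|Q(v)|\le\int F(v)\,dt$ for all $v\in\mathcal L_2$.*

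A potential thus bounds the reactive energy, which depends on the entire past and future, by an instantaneous quantity. For static systems, nothing is lost in this bound.

**Theorem 1.** *Let $h:\mathbb R^n\to\mathbb R^n$ be Borel measurable with $|h(u)|\le L|u|$.*

*(a) For $\theta\in(0,\pi/2)$, we have $\Phi(\boldsymbol P_h)\subseteq[-\theta,\theta]$ if and only if, for every $\epsilon>0$, some $\Omega$-potential satisfies*
$$F(u,h(u))\le\tan\theta\;u^Th(u)+\epsilon|u|^2\qquad\text{for all }u\in\mathbb R^n.$$

*(b) If $u^Th(u)\ge a|u|^2$ for some $a>0$, then $\Phi(\boldsymbol P_h)=[-\phi_h,\phi_h]$, where*
$$\tan\phi_h=\inf_F\ \sup_{u\ne0}\ \frac{F(u,h(u))}{u^Th(u)}\tag{3}$$
*and the infimum is over the $\Omega$-potentials.*

### B. Examples

The quadratic function $\frac12\big(\sigma u^2+\sigma^{-1}(y-ku)^2\big)$ is an $\Omega$-potential for every $\sigma>0$. For the sector from $a$ to $b$, take
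$$k=\frac{2ab}{a+b},\qquad \sigma=\frac{\sqrt{ab}\,(b-a)}{a+b}.$$
Then (3) gives $\tan\phi_h\le(b-a)/(2\sqrt{ab})$, which is the estimate of [1]. Nonquadratic potentials can do arbitrarily better.

**Proposition 3.** *For all $0<a<b$ and $\theta\in(0,\pi/2)$, there is a smooth, odd, increasing, globally Lipschitz $h$ with $\inf h(u)/u=a$, $\sup h(u)/u=b$ and $\phi_h\le\theta$.*

**Example 1.** Consider the nonlinear resistor–capacitor circuit
$$\dot x=-\varrho(y)+u,\qquad y=g(x),$$
where the scalar functions $g$ and $\varrho$ vanish at zero and have slopes between two positive constants. Assumption 1 holds. Since $\boldsymbol H\,d/dt$ has symbol $|\omega|$, we have $\langle u,y\rangle=\langle y,\varrho(y)\rangle$ and
$$\langle u,\boldsymbol Hy\rangle=-\langle y,\boldsymbol H\varrho(y)\rangle-\frac1{2\pi}\iint\frac{(x(t)-x(t'))(y(t)-y(t'))}{(t-t')^2}\,dt\,dt'.$$
The double integral is positive for $x\neq0$. Replacing $x(t)$ by $x(t/\tau)$ leaves it unchanged and multiplies the other terms by $\tau$. Every smooth $y$ with compact support in $(0,\infty)$ is an output. Letting $\tau\to0$ and $\tau\to\infty$ therefore shows that the phase is exactly $[-\pi/2,\phi_\varrho]$, with $\phi_\varrho$ given by (3).

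## IV. A Nonlinear Sectored Real Lemma

### A. The Filter Bank

Fix an integer $N\ge1$, called the *level*. Put $K=N^2$ and $T_k=e^{k/N}$. A signal $v$ drives the lags
$$T_k\dot z_k=v-z_k,\qquad |k|\le K.\tag{4}$$
Write $z=(z_k)$. Given $J$-potentials $F$ and $G$, define
$$q_N(v,z):=\frac1{\pi N}\sum_{|k|\le K}\Big(1-\frac{|k|}K\Big)v^TJz_k,$$
$$r_N(v,z):=\frac1K\sum_{k=1}^K\big[F(z_k)+G(v)-G(z_{-k})\big]+\eta_N|v|^2 .$$
Since $v^TJz_k=T_k\dot z_k^TJz_k$, the term $q_N$ measures the areas swept by the filtered signals. The potential $F$ accounts for the reactive energy at lower frequencies, and $G$ for that at higher frequencies.

The number $\eta_N$ depends on $N$ alone. To define it, let $\operatorname{sinc}t=(\sin t)/t$ and
$$\sigma_i(\lambda):=\operatorname{sinc}^2(\lambda/2-\pi i),\qquad \mu(\lambda):=\sum_{i\in\mathbb Z}\operatorname{sgn}(i)\,\sigma_i(\lambda),$$
$$\chi_{\rm lo}(\lambda):=\frac1{1+\lambda^2},\qquad \chi_{\rm hi}(\lambda):=\int_0^\infty\tau e^{-\tau}\mu(\tau\lambda)\,d\tau,$$
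$$\beta_N(\omega):=\frac2{\pi N}\sum_{|k|\le K}\Big(1-\frac{|k|}K\Big)\frac{\omega T_k}{1+\omega^2T_k^2}.$$
Then
$$\eta_N:=\frac12\sup_{\omega>0}\Big|1-\beta_N(\omega)-\frac1K\sum_{k=1}^K\big[\chi_{\rm lo}(\omega T_k)+\chi_{\rm hi}(\omega/T_k)\big]\Big|.$$

**Proposition 4.** *We have $\eta_N=O(1/N)$. For all $J$-potentials $F,G$ and all $v\in\mathcal L_2$, the $\mathcal L_2$ solution of (4) satisfies*
$$\int q_N\,dt=Q_{\beta_N}(v),\qquad \Big|Q(v)-\int q_N\,dt\Big|\le\int r_N\,dt .$$

### B. The Main Result

For the system (1), let $m=2n_x+2n$ and
$$v=\big(x,\ f(x,u),\ u,\ h(x,u)\big)\in\mathbb R^m .\tag{5}$$

**Definition 2.** Let $s:\mathbb R^m\to\mathbb R$. A *certificate of level $N$* for $(s,J)$ consists of a $C^1$ function $V(x,z)$ and $J$-potentials $F,G$ such that
$$\frac{\partial V}{\partial x}f(x,u)+\sum_{|k|\le K}\frac{\partial V}{\partial z_k}\,\frac{v-z_k}{T_k}\ \le\ s(v)-q_N(v,z)-r_N(v,z)\tag{6}$$
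for all $x$, $z$ and $u$, with $v$ given by (5).

Inequality (6) is pointwise, contains no Hilbert transform, and is affine in $(V,F,G)$. As in the KYP lemma, no sign is imposed on $V$.

**Theorem 2 (Nonlinear sectored real lemma).** *Let (1) satisfy Assumption 1. Let $J$ be real and skew-symmetric with $\|J\|\le1$, and let $s$ be quadratically Lipschitz with constant $L$.*

*(a) If $(s,J)$ has a certificate of some level, then*
$$\int s(v)\,dt\ge Q(v)\qquad\text{for all }u\in\mathcal L_2[0,\infty).$$

*(b) Conversely, suppose that for some $\epsilon\in(0,1]$,*
$$\int s(v)\,dt\ge Q(v)+\epsilon\|u\|^2\qquad\text{for all }u\in\mathcal L_2[0,\infty).\tag{7}$$
*Then $(s,J)$ has a certificate of every level $N\ge C\epsilon^{-4}$, where $C$ depends only on $L$ and $\gamma$.*

For the phase, take
$$J_\alpha:=\operatorname{diag}(0,\sin\alpha\,\Omega),\qquad s_{\alpha,\nu}(v):=\cos\alpha\;u^Ty-\nu|u|^2 .$$

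**Corollary 1.** *Let $\boldsymbol P$ be given by (1) under Assumption 1.*

*(a) The strict bound $\nu_\alpha(\boldsymbol P)>0$ holds if and only if $(s_{\alpha,\nu},J_\alpha)$ has a certificate for some $\nu>0$.*

*(b) The inclusion $\Phi(\boldsymbol P)\subseteq[-\pi/2-\alpha,\pi/2-\alpha]$ holds if and only if $(s_{\alpha,\nu},J_\alpha)$ has a certificate for every $\nu<0$.*

*(c) Let $\nu_{\alpha,N}$ be the supremum of the values $\nu$ certified at level $N$. There is $C=C(L,\gamma)$ such that, for $N\ge C$,*
$$\nu_{\alpha,N}\le\nu_\alpha(\boldsymbol P)\le\nu_{\alpha,N}+CN^{-1/4}.$$

At an equilibrium of (1), setting every $z_k=v$ in (6) gives $F(v)\le s(v)$. The dynamic test therefore contains the test of Theorem 1 for the equilibrium characteristic.

Assumption 1 is preserved when stable linear filters driven by $u$ and $y$ are appended to the state. Since $s$ and $J$ are general, Theorem 2 also covers the multiplier phase of [1] for stable rational multipliers, and sums of rationally weighted gain and phase conditions.

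## V. Connections to Existing Notions

### A. Dissipativity and the LTI Lemma

The dynamic supply rate of [1] contains the Hilbert transform and cannot be generated by a finite-dimensional system. Theorem 2 replaces it by $s-q_N-r_N$, an ordinary supply rate on a finite-dimensional extension. Once this rate has been found, the storage function comes from the variational construction of Willems [2]. The new part is the existence of $F$ and $G$.

For LTI systems, the matrix inequality of [5] needs no extension and remains the better test. We do not claim that the exponent $4$ is optimal, or that (6) is cheap to solve.

### B. Subharmonic Minorants

Condition (2) says that $a+jb\mapsto F(a)-\frac12a^TJb$ is plurisubharmonic. Proposition 2 is therefore an instance of the subharmonic method used by Pichorides [10]. Hessian conditions for bilinear Hilbert-transform estimates also appear in [14].

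That this method is complete for memoryless inequalities goes back to Cole; see [11]. Our envelope construction follows the pattern of Poletsky's disc formula [12] and of the quasiconvex envelope [15]. Monge–Ampère equations, in their homogeneous form, are familiar in Bellman function theory [16]. These duality results do not impose a state equation. To handle one, we use a cell formula over all periods, as in nonconvex homogenization [17], and then average over time scales.

### C. The Multiplier Theorem

The small phase theorem uses the multiplier $M(j\omega)=e^{j\alpha\operatorname{sgn}\omega}$, and [1] asks whether it has the factorization required by the multiplier theorem [18]. Consider instead the real rational function
$$M_N(j\omega):=\cos\alpha+j\sin\alpha\,\beta_N(\omega).$$
Its uniform distance from $M$ is at least $|\sin\alpha|$ for every $N$. Nevertheless, the following holds.

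**Corollary 2.** *Under Assumption 1, there is $C=C(L,\gamma)$ such that, for $N\ge C$ and all $u\in\mathcal L_2[0,\infty)$,*
$$\langle u,\boldsymbol M_N\boldsymbol Pu\rangle\ge\big(\nu_\alpha(\boldsymbol P)-CN^{-1/4}\big)\|u\|^2 .$$

If $\cos\alpha\ne0$, then $M_N$ has a constant nonzero real part. It has neither zeros nor winding on the extended imaginary axis, so sorting its poles and zeros by half-plane gives a canonical factorization. Replacing $\alpha$ by $-\alpha$ gives its adjoint. Hence two systems satisfying Assumption 1, with $\nu_\alpha(\boldsymbol P)>0$ and $\nu_{-\alpha}(\boldsymbol C)>0$, satisfy complementary strict inequalities for one factorizable rational multiplier.

## VI. Conclusion

For incrementally stable Lipschitz systems, the nonlinear phase is determined by a storage function and two reactive potentials, up to any prescribed margin in the phase index. For linearly bounded, input strictly passive static maps, optimizing over a single potential gives the exact phase. Systems without incremental stability, efficient parametrizations of the potentials, and controller synthesis from (6) remain open.

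## Appendix

We begin with three lemmas, and then prove the statements of the paper in order.

If $s$ is quadratically Lipschitz, the Cauchy–Schwarz inequality shows that $v\mapsto\int s(v)$ obeys the same bound with $\mathcal L_2$ norms. If $F$ is convex and $0\le F\le c|v|^2$, its subgradients at $v$ have norm at most $4c|v|$. Such an $F$ is thus quadratically Lipschitz with constant $4c$.

A *step function* is a finite sum of constant vectors times indicators of bounded intervals. Periodic signals are assumed locally square integrable, and $\mathbb M$ denotes the mean over a period. If $\varphi$ has period $T$ and Fourier coefficients $c_i$, put
$$\Theta^\circ[\varphi]:=\sum_{i\in\mathbb Z}c_i^*\,\Theta(2\pi i/T)\,c_i,\qquad Q^\circ(\varphi):=\sum_{i\ge1}c_i^*(-jJ)c_i .$$
The forms $Q$ and $Q^\circ$ correspond to the symbol $-\frac j2\operatorname{sgn}(\omega)J$, with $\operatorname{sgn}0=0$.

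Let $\boldsymbol B_T$ be the moving average over $(t-T,t]$, and let $\boldsymbol E_T$ be the lag with frequency response $(1+j\omega T)^{-1}$.

Parseval's identity for $e^{j\lambda t}$ on $[0,1]$ gives $\sum_i\sigma_i=1$. Hence $|\mu|\le1-\sigma_0$ and, for $\lambda>0$,
$$0\le1-\mu(\lambda)\le2\sum_{i\ge0}(\lambda/2+\pi i)^{-2}.$$
It follows that, with absolute constants,
$$|\mu|\le1,\qquad \mu(\lambda)=O(\lambda),\qquad 1-\mu(\lambda)=O(1/\lambda)\qquad(\lambda>0).\tag{8}$$
Integration gives the same bounds for $\chi_{\rm hi}$.

**Lemma 1.** *Let $v\in\mathcal L_2$, and let $\varphi_t$ be the $T$-periodic extension of $v|_{(t-T,t]}$. Then $\mathbb M\varphi_t=(\boldsymbol B_Tv)(t)$. For every potential $F$ and symbol $\Theta$,*
$$\int\mathbb MF(\varphi_t)\,dt=\int F(v)\,dt,\qquad \int\Theta^\circ[\varphi_t]\,dt=\Theta_T[v],$$
*where $\Theta_T(\omega):=\sum_i\sigma_i(\omega T)\,\Theta(2\pi i/T)$. In particular, $\int Q^\circ(\varphi_t)\,dt=Q_{\mu(T\cdot)}(v)$.*

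*Proof.* The identity for $F$ follows from Fubini's theorem. Up to a unimodular scalar, the $i$th coefficient of $\varphi_t$ is $(g_i*v)(t)$, where $g_i(\tau)=T^{-1}e^{2\pi ji\tau/T}1_{[0,T]}(\tau)$. Since $|\hat g_i(\omega)|^2=\sigma_i(\omega T)$, Plancherel's theorem gives the identity for $\Theta$ term by term. The sum converges absolutely because $\sum_i\sigma_i=1$. ∎

**Lemma 2.** *Let $I_l$ be finitely many disjoint bounded intervals, and let $\varphi_l$ be periodic signals. Put*
$$v_R(t)=\sum_l1_{I_l}(t)\,\varphi_l(Rt),\qquad \xi=\sum_l1_{I_l}\,\mathbb M\varphi_l .$$
*Let $\Pi$ be a continuous symbol vanishing at infinity. As the integer $R$ tends to infinity,*
$$Q(v_R)\to Q(\xi)+\sum_l|I_l|\,Q^\circ(\varphi_l),\tag{9}$$
$$\Pi[v_R]\to\Pi[\xi],\qquad R^{-1}\Pi[v_R(\cdot/R)]\to\sum_l|I_l|\,\Pi^\circ[\varphi_l].\tag{10}$$
*If the $I_l$ partition $[0,1)$ and the $\varphi_l$ have period one, then (9) also holds with $Q^\circ$ in place of $Q$, for the periodic extensions of $v_R$ and $\xi$.*

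*Proof.* For periodic $\psi$, we have $\|1_I\psi(R\cdot)\|^2\to|I|\,\mathbb M|\psi|^2$. All the forms involved are bounded uniformly in $R$. We may therefore assume that the $\varphi_l$ are trigonometric polynomials.

Then $v_R=\sum_\lambda e^{jR\lambda t}a_\lambda(t)$, with finitely many distinct frequencies $\lambda$, step functions $a_\lambda$, and $a_0=\xi$. The Fourier transforms of the summands are translates that move apart, so all cross terms tend to zero.

For a symbol $\Theta$, the diagonal terms of $\Theta[v_R]$ are
$$\frac1{2\pi}\int\hat a_\lambda^*\,\Theta(\omega+R\lambda)\,\hat a_\lambda\,d\omega .$$
Those of $R^{-1}\Theta[v_R(\cdot/R)]$ have $\Theta(\lambda+\omega/R)$ instead. Dominated convergence gives (9) and (10). In the periodic case every $R\lambda$ lies in $2\pi\mathbb Z$, and the same argument applies to Fourier series. ∎

**Lemma 3.** *Let $\Pi$ be a continuous symbol vanishing at infinity, possibly zero. Let $\ell:\mathbb R^m\to\mathbb R$ be any function with $\ell(0)=0$ and $\ell(v)\le c|v|^2$. Suppose that*
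$$\int\ell(v)\,dt+\Pi[v]\ge Q(v)\tag{11}$$
*for all step functions $v$. Then there is a $J$-potential $G\le\ell$ such that (11) holds with $G$ in place of $\ell$, for all $v\in\mathcal L_2$.*

*Proof.* Define
$$G(a):=\inf\big\{\mathbb M\ell(\varphi)-Q^\circ(\varphi)\big\},$$
where $\varphi$ ranges over the periodic extensions of step functions on $[0,1)$ with mean $a$. A constant $\varphi$ gives $G\le\ell$.

Let $\xi$ be a step function. On each of its intervals, choose such a $\varphi_l$ whose mean is the value of $\xi$. Apply (11) to $v_R$ and use Lemma 2 to obtain
$$\sum_l|I_l|\big(\mathbb M\ell(\varphi_l)-Q^\circ(\varphi_l)\big)+\Pi[\xi]\ge Q(\xi).\tag{12}$$
For $\xi=a1_{[0,1]}$ we have $Q(\xi)=0$, because $a^TJa=0$. Hence $G(a)\ge-c'|a|^2$ with $c'=\sup\|\Pi\|$. In particular, $G$ is finite and $G(0)=0$. Taking infima in (12) proves (11) for $G$ on step functions.

Next, let $\xi$ be a step function on $[0,1)$ with rational breakpoints, and let $R$ run through the multiples of their common denominator. Then $v_R$ has mean exactly $\mathbb M\xi$, so it competes in the definition of $G(\mathbb M\xi)$. The periodic case of Lemma 2, followed by taking infima, gives
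$$G(\mathbb M\xi)\le\mathbb MG(\xi)-Q^\circ(\xi).\tag{13}$$

If $\xi$ takes two values, its nonconstant Fourier coefficients are complex multiples of one real vector, so $Q^\circ(\xi)=0$. Thus $G$ is midpoint convex. Being locally bounded, it is convex and continuous. For $0<\tau<1$,
$$G(a)\ge G(\tau a)/\tau\ge-c'\tau|a|^2,$$
so $G\ge0$. By continuity, (11) for $G$ and (13) now extend to all square-integrable signals.

Adding a constant to $\xi$ does not change $Q^\circ(\xi)$. Hence every mollification $\tilde G$ of $G$ also satisfies (13). Insert
$$\xi(t)=a+\tau\big(be^{2\pi jt}+\bar be^{-2\pi jt}\big),\qquad b\in\mathbb C^m .$$
The terms of order $\tau^2$ give $b^*(D^2\tilde G(a)+jJ)b\ge0$, which is (2). ∎

### Proof of Proposition 1

Write $w=(u,y)$. Replace $w$ by $w(\cdot/\tau)$ in both hypotheses, divide by $\tau$, and let $\tau\to\infty$. Dilations commute with $\boldsymbol H$, and
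$$\tau^{-1}\Theta[w(\cdot/\tau)]\to\int w^T\Theta(0)w\,dt .$$
Applied to rectangular pulses, the first hypothesis gives $w^T\Theta(0)w\ge0$ on the graph of $h$. By homogeneity and continuity, this also holds at $w_1=(1,a)$ and $w_2=(1,b)$.

Define the real symmetric matrix $A$ by $\frac12w^TAw=\tan\theta\,uy-w^T\Theta(0)w$. The second hypothesis gives $\int\frac12w^TAw\ge\langle u,\boldsymbol Hy\rangle$ on $\mathcal L_2$. Hence $A+j\Omega\ge0$, so $A\ge0$ and $\det A\ge1$. Computing the Gram determinant of $w_1,w_2$ with respect to $A$, we obtain
$$(b-a)^2\le(b-a)^2\det A\le(w_1^TAw_1)(w_2^TAw_2)\le4ab\tan^2\theta .$$
This is equivalent to $\sin\theta\ge(b-a)/(b+a)$. ∎

### Proof of Proposition 2

We first show that, for periodic $\varphi$,
$$|Q^\circ(\varphi)|\le\mathbb MF(\varphi)-F(\mathbb M\varphi).\tag{14}$$
By continuity and mollification, it suffices to treat a trigonometric polynomial $\varphi$ and a smooth function $F$ satisfying (2).

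On the unit disc, let $Z(\zeta)=c_0+2\sum_{i\ge1}c_i\zeta^i$. Write $Z=a+jb$ and $Z'=a_1+jb_1$. The Cauchy–Riemann equations give
$$\Delta\big[F(a)-\tfrac12a^TJb\big]=a_1^TD^2F(a)a_1+b_1^TD^2F(a)b_1-2a_1^TJb_1=Z'^*\big(D^2F(a)+jJ\big)Z'\ge0 .$$
The function in brackets equals $F(\mathbb M\varphi)$ at the center. Its mean on the circle is $\mathbb MF(\varphi)-Q^\circ(\varphi)$. The mean value inequality, applied for $J$ and for $-J$, proves (14).

Apply (14) to $\varphi_t$ and integrate over $t$. Lemma 1 gives
$$|Q_{\mu(T\cdot)}(v)|\le\int F(v)-\int F(\boldsymbol B_Tv).\tag{15}$$
Since $F\ge0$, the result follows from (8) as $T\to\infty$. ∎

### Proof of Theorem 1

Take $J=\Omega$. If $F(u,h(u))\le c\,u^Th(u)+\epsilon|u|^2$ for all $u$, then Proposition 2 gives
$$|\langle u,\boldsymbol Hy\rangle|\le c\langle u,y\rangle+\epsilon\|u\|^2,\qquad y=h(u).$$

Conversely, suppose only that $\langle u,\boldsymbol Hh(u)\rangle\le c\langle u,h(u)\rangle$ for all inputs. By time invariance, this holds for all step functions on $\mathbb R$. For an arbitrary step function $(u,y)$, it follows that
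$$c\langle u,y\rangle-\langle u,\boldsymbol Hy\rangle\ge-(1+|c|)\|u\|\,\|y-h(u)\|\ge-\epsilon\|u\|^2-\Lambda\|y-h(u)\|^2,$$
where $\Lambda=(1+|c|)^2/(4\epsilon)$. Apply Lemma 3 with $\Pi=0$ and
$$\ell(u,y)=c\,u^Ty+\epsilon|u|^2+\Lambda|y-h(u)|^2 .$$
It gives a potential with $F(u,h(u))\le c\,u^Th(u)+\epsilon|u|^2$. With $c=\tan\theta$, these two implications prove (a).

For (b), let $c_\pm=\sup_{u\neq0}\pm\langle u,\boldsymbol Hy\rangle/\langle u,y\rangle$, so that $|c_\pm|\le L/a$. Let $c_*$ be the right-hand side of (3). The first implication gives $c_\pm\le c_*$. The second, applied with $J=\pm\Omega$, gives $c_*\le c_\pm+\epsilon/a$ for every $\epsilon>0$. Hence $c_+=c_-=c_*$. ∎

### Proof of Proposition 3

The construction is modeled on the logarithmic commutator estimate of Rochberg and Weiss [19]. Let $k_0$ be smooth and nondecreasing, equal to $a$ on $(-\infty,0]$ and to $b$ on $[1,\infty)$. For small $\lambda>0$, put $k(r)=k_0(\lambda\ln r)$ and $h(u)=k(|u|)u$. This $h$ has the stated regularity and sector. With $\sigma=\frac a2\tan\theta$ and $w=(u,y)$, let
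$$F(w)=\sigma u^2+\sigma^{-1}\big(y-k(|w|)u\big)^2 .$$

The first and second derivatives of $w\mapsto k(|w|)$ are $O(\lambda/|w|)$ and $O(\lambda/|w|^2)$. So, uniformly in $w$, the Hessian of $F$ differs by $O(\lambda)$ from the Hessian computed with $k$ frozen. The latter ranges over a compact set of positive definite matrices of determinant $4$. Hence $F$ is a potential for small $\lambda$.

On the graph of $h$ we have $1\le|w|/|u|\le\sqrt{1+b^2}$, so $k(|w|)-k(|u|)=O(\lambda)$. For small $\lambda$, therefore,
$$F(u,h(u))\le2\sigma u^2\le\tan\theta\;u\,h(u).$$
Theorem 1 completes the proof. ∎

### Proof of Proposition 4

Let $\kappa(\lambda)=\min\{\lambda,1/\lambda\}$. Summing two geometric series gives, for every $\omega>0$,
$$\frac1K\sum_{k\in\mathbb Z}\kappa(\omega T_k)\le\frac4N .\tag{16}$$
We have $\chi_{\rm lo}=1_{(0,1)}+O(\kappa)$. By (8), both $\mu$ and $\chi_{\rm hi}$ equal $1_{[1,\infty)}+O(\kappa)$.

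Write $\omega=e^{-Nr}$ and $\vartheta=(1-|r|)_+$. The conditions $\omega T_k<1$ and $\omega/T_k\ge1$ exclude each other for $k\ge1$. The fraction of $k\in\{1,\dots,K\}$ satisfying neither is $\vartheta+O(1/K)$. By (16), uniformly in $\omega$,
$$\frac1K\sum_{k=1}^K\big[\chi_{\rm lo}(\omega T_k)+\chi_{\rm hi}(\omega/T_k)\big]=1-\vartheta+O(1/N),$$
$$\frac1K\sum_{k=1}^K\mu(\omega T_k)\,\chi_{\rm lo}(\omega/T_k)=\vartheta+O(1/N).$$

The points $t_k=\ln(\omega T_k)=N(k/K-r)$ have spacing $1/N$, and
$$\beta_N(\omega)=\frac1{\pi N}\sum_{k\in\mathbb Z}\frac{(1-|k|/K)_+}{\cosh t_k}.$$
Each numerator differs from $\vartheta$ by at most $|t_k|/N$. The functions $1/\cosh t$ and $|t|/\cosh t$ are integrable and of bounded variation, and $\int dt/\cosh t=\pi$. Comparing sums with integrals gives $\beta_N=\vartheta+O(1/N)$. Thus $\eta_N=O(1/N)$ and, for later use,
$$\frac1K\sum_{k=1}^K\mu(\omega T_k)\,\chi_{\rm lo}(\omega/T_k)=\beta_N(\omega)+O(1/N).\tag{17}$$

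Now $z_k=\boldsymbol E_{T_k}v$. By Plancherel's theorem, $\int v^TJz_k=2Q_\chi(v)$ with $\chi(\omega)=\omega T_k/(1+\omega^2T_k^2)$. Hence $\int q_N=Q_{\beta_N}(v)$. Proposition 2 gives
$$|Q_{\chi_{\rm lo}(T_k\cdot)}(v)|=|Q(z_k)|\le\int F(z_k).$$

A comparison of kernels shows that $\boldsymbol E_T=\int_0^\infty\tau e^{-\tau}\boldsymbol B_{\tau T}\,d\tau$. Average (15), written for $G$, against this probability density. Jensen's inequality gives
$$|Q_{\chi_{\rm hi}(\cdot/T_k)}(v)|\le\int\big[G(v)-G(z_{-k})\big].$$
Average the last two bounds over $k=1,\dots,K$. By the definition of $\eta_N$, the remaining part of $Q(v)-Q_{\beta_N}(v)$ has modulus at most $\eta_N\|v\|^2$. ∎

### Proof of Theorem 2

*(a)* Start (1) and (4) from rest, and let $X=(x,z)$. Both $X$ and $\dot X$ are square integrable, so $X(t)\to0$. Integrating (6) gives
$$\int s(v)\ge\int(q_N+r_N).\tag{18}$$
By Proposition 4, the right-hand side is at least $Q(v)$.

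*(b)* We now regard $v=(x,p,u,y)$ as a free variable, and put
$$D(v):=\big(p-f(x,u),\ y-h(x,u)\big).$$
In Steps 1–4, the letter $C$ denotes positive constants depending only on $L$ and $\gamma$.

**Step 1: Replace the system equations by a penalty.**

Let $v\in\mathcal L_2[0,\infty)$ be arbitrary. Let $v^0$ be the signal (5) generated by the same $u$, so that $\|v^0\|\le C\|u\|$. Put
$$\tilde x=\boldsymbol E_1(x+p),\qquad e=x-\tilde x .$$
Then $\tilde x(0)=0$ and $\dot{\tilde x}=p+e=f(\tilde x,u)+d$, where $|d|\le|D(v)|+(1+L)|e|$. Assumption 1 and the Lipschitz bounds give
$$\rho:=\|v-v^0\|\le C\big(\|D(v)\|+\|e\|\big).$$
By (7) and Young's inequality, there is $c_1=c_1(L,\gamma)>0$ with
$$\int s(v)-Q(v)\ge c_1\epsilon\|v^0\|^2-C\big(2\|v^0\|+\rho\big)\rho\ge\frac{c_1\epsilon}4\|v\|^2-\frac C\epsilon\rho^2 .$$
Thus, with $\delta=c_1\epsilon/8$ and a suitable $\Lambda=C/\epsilon\ge1$,
$$\int s(v)+\Lambda\big(\|D(v)\|^2+\|e\|^2\big)\ge Q(v)+2\delta\|v\|^2 .\tag{19}$$
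By shift invariance, (19) holds for all step functions on $\mathbb R$.

**Step 2: Construct $G$.**

Since $\hat e=(j\omega\hat x-\hat p)/(1+j\omega)$, we have $\|e\|^2=\|x\|^2+\Pi[v]$. Here $\Pi$ acts only on $(x,p)$, through
$$\frac1{1+\omega^2}\begin{bmatrix}-I&j\omega I\\-j\omega I&I\end{bmatrix}.$$
This symbol is bounded and Lipschitz, with absolute constants, and vanishes at infinity. Put
$$\ell(v):=s(v)-2\delta|v|^2+\Lambda|D(v)|^2+\Lambda|x|^2 .$$
By (19) and Lemma 3, there is a $J$-potential $G\le\ell\le C\Lambda|v|^2$ with
$$\int G(v)+\Lambda\Pi[v]\ge Q(v)\qquad\text{for all }v\in\mathcal L_2 .\tag{20}$$

**Step 3: Construct $F$.**

For $a\in\mathbb R^m$, define
$$\ell_1(a):=\inf\big\{\mathbb MG(\varphi)+\Lambda\Pi^\circ[\varphi]-Q^\circ(\varphi)\big\},$$
where $\varphi$ ranges over the periodic signals of any period with mean $a$. A constant $\varphi$ gives $\ell_1(a)\le C\Lambda|a|^2$.

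Apply (20) to $v_R(\cdot/R)$, with $v_R$ as in Lemma 2, and divide by $R$. Since $Q(v_R(\cdot/R))=RQ(v_R)$, the limit is
$$\sum_l|I_l|\big(\mathbb MG(\varphi_l)+\Lambda\Pi^\circ[\varphi_l]-Q^\circ(\varphi_l)\big)\ge Q(\xi).$$
A single interval gives $\ell_1\ge0$, so $\ell_1$ is finite and $\ell_1(0)=0$. Taking infima gives $\int\ell_1(\xi)\ge Q(\xi)$ for all step functions $\xi$. Lemma 3, with zero symbol, yields a $J$-potential $F\le\ell_1\le C\Lambda|v|^2$.

For $w\in\mathcal L_2$, use the periodic windows of $w$ as competitors in the definition of $\ell_1$. Lemma 1 gives
$$\int F(\boldsymbol B_Tw)\le\int G(w)+\Lambda\Pi_T[w]-Q_{\mu(T\cdot)}(w).\tag{21}$$
Moreover, $\|\Pi(\omega)-\Pi(\omega')\|\le C|\omega-\omega'|^{1/2}$ and $\sigma_i(\lambda)\le\min\{1,4|\lambda-2\pi i|^{-2}\}$. Since $\sum_i\sigma_i=1$, it follows that
$$\sup_\omega\|\Pi_T(\omega)-\Pi(\omega)\|\le CT^{-1/2}.\tag{22}$$

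**Step 4: Average over the time scales.**

Let $v\in\mathcal L_2$ satisfy $\dot x=p$, and let $z_k=\boldsymbol E_{T_k}v$. Fix $k\in\{1,\dots,K\}$ and write $T=T_k$.

The signal $z_{-k}=\boldsymbol E_{1/T}v$ satisfies the same linear constraint as $v$, so its error $e$ vanishes. Hence
$$\Pi[z_{-k}]=-\|\boldsymbol E_{1/T}x\|^2\le-\|x\|^2+T^{-2}\|p\|^2 .$$
Apply (21) to $w=z_{-k}$, use (22), and add the inequality $\int G(v)\le\int\ell(v)$. The terms $\Lambda\|x\|^2$ cancel. With $\chi_k(\omega)=\mu(\omega T)\chi_{\rm lo}(\omega/T)$, we obtain
$$\int\big[F(\boldsymbol B_Tz_{-k})+G(v)-G(z_{-k})\big]+Q_{\chi_k}(v)\le\int\big[s(v)+\Lambda|D(v)|^2\big]-\big(2\delta-C\Lambda T^{-1/2}\big)\|v\|^2.\tag{23}$$

It remains to replace $\boldsymbol B_Tz_{-k}$ by $z_k$. Since $T\ge1$, the frequency responses of $\boldsymbol B_T\boldsymbol E_{1/T}$ and $\boldsymbol E_T$ are both $1+O(\omega T)$ and both $O(1/(\omega T))$ for $\omega>0$. Their difference is therefore $O(\kappa(\omega T))$. By (16) and $\kappa^2\le\kappa$,
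$$\frac1K\sum_{k=1}^K\|\boldsymbol B_{T_k}z_{-k}-z_k\|^2\le\frac CN\|v\|^2 .$$
The function $F$ is quadratically Lipschitz with constant $C\Lambda$. The Cauchy–Schwarz inequality thus gives
$$\frac1K\sum_{k=1}^K\Big|\int\big[F(\boldsymbol B_{T_k}z_{-k})-F(z_k)\big]\Big|\le C\Lambda N^{-1/2}\|v\|^2 .$$

Now average (23) over $k$. Use (17), the bound $\eta_N=O(1/N)$, and $K^{-1}\sum_{k\geq1}T_k^{-1/2}\le2/N$. The result is
$$\int\big[s+\Lambda|D|^2-q_N-r_N\big]\ge\big(2\delta-C\Lambda N^{-1/2}\big)\|v\|^2\ge\delta\|v\|^2,\tag{24}$$
where the last inequality holds for $N\ge C\epsilon^{-4}$.

**Step 5: Construct a locally Lipschitz storage function.**

Fix such an $N$. From here on, constants $C'$ may depend on all the data. Consider the linear system formed by $\dot x=p$ and (4), with state $X=(x,z)$ and free input $(p,u,y)$. Write $\zeta=(v,z)$ and $\delta_1=\delta/(4K+4)$, and put
$$c(\zeta):=s+\Lambda|D|^2-q_N-r_N-\delta_1|\zeta|^2,\qquad \mathcal C(\zeta):=\int_0^\infty c(\zeta)\,dt .$$
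The function $c$ is quadratically Lipschitz.

Let $\mathcal Z$ be the space of square-integrable trajectories starting from $X=0$. On $\mathcal Z$ we have $\|\zeta\|^2\le(2K+2)\|v\|^2$, so (24) gives $\mathcal C(\zeta)\ge\delta_1\|\zeta\|^2$.

Let $\zeta_X$ be the trajectory from $X$ under $p=-x$, $u=y=0$. It is linear in $X$ and satisfies $\|\zeta_X\|\le C'|X|$. The square-integrable trajectories from $X$ form the set $\zeta_X+\mathcal Z$. Define
$$V_0(X):=-\inf_{\zeta\in\mathcal Z}\mathcal C(\zeta_X+\zeta).$$
We have $\mathcal C(\zeta_X)\le C'|X|^2$ and
$$\mathcal C(\zeta_X+\zeta)\ge\delta_1\|\zeta\|^2-C'\big(\|\zeta\|+|X|\big)|X| .$$
The infimum is therefore finite and may be restricted to $\|\zeta\|\le C'|X|$. Using the same $\zeta$ for two initial states shows that $V_0$ is quadratically Lipschitz.

Concatenating trajectories gives
$$V_0(X(t))-V_0(X(0))\le\int_0^tc(\zeta)\,d\tau .$$
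Apply this with constant inputs and let $t\to0$. At every point where $V_0$ is differentiable, we obtain $\nabla V_0^T\dot X\le c(\zeta)$ for all $(p,u,y)$.

Choose $p=f(x,u)$ and $y=h(x,u)$, so that $D=0$. Let $g(X,u)$ be the resulting vector field, and let $S(X,u)$ be the right-hand side of (6). By Rademacher's theorem, for almost every $X$ and all $u$,
$$\nabla V_0(X)^Tg(X,u)\le S(X,u)-\delta_1\big(|X|^2+|u|^2\big).\tag{25}$$

**Step 6: Smooth the storage function.**

Let $\psi$ be a smooth probability density supported in the unit ball. For small $\tau>0$, put
$$V(X):=\int V_0(X+\tau|X|\xi)\,\psi(\xi)\,d\xi .$$
A change of variables shows that $V$ is smooth for $X\ne0$. There, with $Y=X+\tau|X|\xi$,
$$\nabla V(X)=\int\Big(I+\tau\frac{X\xi^T}{|X|}\Big)\nabla V_0(Y)\,\psi(\xi)\,d\xi .$$
Since $|\nabla V_0(Y)|\le C'|X|$, we have $|\nabla V(X)|\le C'|X|$, so $V$ is $C^1$ everywhere.

The field $g$ is globally Lipschitz and vanishes at the origin, $S$ is quadratically Lipschitz, and $|Y-X|\le\tau|X|$. Applying (25) at $Y$ under the integral therefore gives
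$$\nabla V(X)^Tg(X,u)\le S(X,u)-(\delta_1-C'\tau)\big(|X|^2+|u|^2\big).$$
For small $\tau$, this proves (6) when $X\ne0$. Continuity gives it at $X=0$. ∎

### Proof of Corollary 1

For $J=J_\alpha$, we have $Q(v)=\sin\alpha\,\langle u,\boldsymbol Hy\rangle$. By Theorem 2(a), every certified $\nu$ is at most $\nu_\alpha(\boldsymbol P)$.

For $\epsilon\in(0,1]$ and $\nu=\nu_\alpha(\boldsymbol P)-\epsilon$, inequality (7) holds. Since $|\nu_\alpha(\boldsymbol P)|\le\|\boldsymbol P\|\le L(1+\gamma L)$, the quadratic Lipschitz constant of $s_{\alpha,\nu}$ is bounded in terms of $L$ and $\gamma$. Theorem 2(b) thus certifies this $\nu$, and hence every smaller one, at all levels $N\ge C\epsilon^{-4}$. The three statements follow. ∎

### Proof of Corollary 2

By the preceding proof, $\nu=\nu_\alpha(\boldsymbol P)-CN^{-1/4}$ has a certificate of level $N$. Proposition 4 gives $\int r_N\ge0$. Hence (18) yields
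$$\cos\alpha\,\langle u,y\rangle-Q_{\beta_N}(v)\ge\nu\|u\|^2 .$$
For $J=J_\alpha$,
$$Q_{\beta_N}(v)=\frac{\sin\alpha}\pi\int_0^\infty\beta_N(\omega)\operatorname{Im}(\hat u^*\hat y)\,d\omega .$$
The left-hand side of the inequality is therefore $\langle u,\boldsymbol M_Ny\rangle$. ∎

## References

[1] C. Chen, D. Zhao, W. Chen, S. Z. Khong, and L. Qiu, "Phase of nonlinear systems," arXiv:2012.00692.

[2] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[3] D. J. Hill and P. J. Moylan, "The stability of nonlinear dissipative systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[4] A. J. van der Schaft, "$L_2$-gain analysis of nonlinear systems and nonlinear state-feedback $H_\infty$ control," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[5] W. Chen, D. Wang, S. Z. Khong, and L. Qiu, "Phase analysis of MIMO LTI systems," in *Proc. 58th IEEE Conf. Decision and Control*, 2019.

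[6] T. Iwasaki and S. Hara, "Generalized KYP lemma: Unified frequency domain inequalities with design applications," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[7] C. Chen, D. Zhao, and S. Z. Khong, "The singular angle of nonlinear systems," arXiv:2109.01629.

[8] S. van den Eijnden, C. Chen, K. Scheres, T. Chaffey, and A. Lanzon, "On phase in scaled graphs," arXiv:2504.21448.

[9] J. P. J. Krebbekx, R. Tóth, and A. Das, "Nonlinear Bode diagrams for MIMO systems via IQCs and the generalized KYP lemma," arXiv:2611.39593.

[10] S. K. Pichorides, "On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov," *Studia Math.*, vol. 44, 1972.

[11] T. W. Gamelin, *Uniform Algebras and Jensen Measures*. Cambridge University Press, 1978.

[12] E. A. Poletsky, "Plurisubharmonic functions as solutions of variational problems," *Proc. Sympos. Pure Math.*, vol. 52, part 1, 1991.

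[13] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[14] S. Petermichl and J. Wittwer, "A sharp estimate for the weighted Hilbert transform via Bellman functions," *Michigan Math. J.*, vol. 50, 2002.

[15] B. Dacorogna, *Direct Methods in the Calculus of Variations*, 2nd ed. Springer, 2008.

[16] V. Vasyunin and A. Volberg, "Burkholder's function via Monge–Ampère equation," arXiv:1006.2633.

[17] S. Müller, "Homogenization of nonconvex integral functionals and cellular elastic materials," *Arch. Ration. Mech. Anal.*, vol. 99, 1987.

[18] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[19] R. Rochberg and G. Weiss, "Derivatives of analytic families of Banach spaces," *Ann. of Math.*, vol. 118, 1983.
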